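# TIME-AVERAGE CONTROL OF MARTINGALE PROBLEMS: OPTIMAL ERGODIC SOLUTIONS WITH ARBITRARILY SHORT MEMORY

Claude

*Autonomous unpublished manuscript*

Consider a controlled martingale problem on a compact state space whose generator is defined on a dense algebra and satisfies the positive maximum principle. For any $\ell>0$, every feasible point of the associated linear program is realized by a stationary feedback solution whose segments of length $\ell$ form a Markov process. If the cost is inf-compact and the value is finite, some solution of this kind is both optimal and ergodic. No uniqueness or nondegeneracy is assumed. The result follows from a general theorem: a stationary measurable process in a Polish space can be replaced by one with the same segment law and a Markov segment process, and its bounded martingale identities are retained, with compensators conditioned on the segment. The case $\ell=0$ is not settled.

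*Key words and phrases.* Average cost, martingale problems, Markov selection, stationary processes, delay equations.

**1. Introduction.** Stockbridge (1990a, b) reduced the time-average control of a martingale problem to a linear program, obtained an optimal stationary solution and took up the question of how much of the past this solution must use. Bhatt and Borkar (1996) and Kurtz and Stockbridge (1998) removed the past from the *control*, which can be taken to be a function of the current state. This does not remove it from the *process*. The feedback is only measurable, so the closed-loop problem may have many solutions, and the stationary one may use its whole history to choose among them. The selection procedure of Krylov (1973) produces Markov solutions, but it need not preserve a prescribed stationary distribution. Whether some optimal process is both ergodic and Markov is the first open problem in the Epilogue of Arapostathis, Borkar and Ghosh (2012).

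We show that an arbitrarily short piece of the past always suffices. Under the hypotheses of the linear programming formulation, there is an optimal ergodic solution whose future depends on its past only through the last $\ell$ time units, for any prescribed $\ell>0$ (Theorem 2.4). For a system with delay, the state is itself such a segment. There, for bounded generators with countably many test functions, we obtain an ergodic Markov solution that costs no more than any given stationary solution (Theorem 2.5). We do not settle the problem with $\ell=0$, and "Markov" always refers to the simple Markov property.

Both results rest on a theorem about arbitrary stationary processes (Theorem 2.3). In discrete time, a stationary sequence shares its blocks of length $k$ with a stationary sequence whose block process is Markov: one iterates a conditional distribution. In continuous time the iteration requires a limit, and weak limits of Markov processes need not be Markov. Parthasarathy and Varadhan (1964) extended a process that is stationary on an interval to the whole line, without a Markov property. Dym and Gohberg (1980) treat a second-order analogue under regularity assumptions. Markov processes with prescribed marginals have been constructed using the order of the real line [Kellerer (1972), Boubel and Juillet (2022)], range or entropy conditions [Athreya, Borkar and Gadhiwala (2023)], group invariance [Pitcho (2026)] or a form of uniqueness [Beznea, Cîmpean and Röckner (2026)]. Theorem 2.3 needs none of these.

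Section 2 states the results. Section 3 cuts each path at times that can be read from its segments. Section 4 selects a Markov law for the piece between two cuts. Section 5 reassembles the pieces into a stationary process, and Section 6 returns to the control problems.

**2. Formulation of the model.**

*Dynamics.* Let $E$ be a compact metric space and $U$ a locally compact separable metric space. Let $A$ be a linear operator from $\mathscr D(A)\subset C(E)$ to the bounded continuous functions on $E\times U$ such that:

(i) $\mathscr D(A)$ is a dense subalgebra containing $1$, and $A1=0$.

(ii) For each $u$, the operator $f\mapsto Af(\cdot,u)$ satisfies the positive maximum principle.

2.1 DEFINITION. An $E\times\mathscr P(U)$-valued process $(X,\Lambda)$ is a *relaxed solution* if it is progressive for a filtration in which
$$f(X(t))-\int_0^t\!\int_U Af(X(s),u)\Lambda_s(du)\,ds$$
is a martingale for each $f\in\mathscr D(A)$.

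*Decision criterion.* The cost of a relaxed solution is
$$\limsup_{t\to\infty}t^{-1}\,\mathbb E\int_0^t\!\int_U c(X(s),u)\Lambda_s(du)\,ds .$$
Let $\Gamma$ be the set of $\mu\in\mathscr P(E\times U)$ with $\int Af\,d\mu=0$ for all $f\in\mathscr D(A)$, and put $\alpha=\inf_{\mu\in\Gamma}\int c\,d\mu$. Statements about optimality use the following condition.

(iii) The function $c:E\times U\to\mathbb R$ is bounded below, each set $\{c\le k\}$ is compact, and $\alpha<\infty$.

We use two known results. First, no relaxed solution costs less than $\alpha$, and the infimum defining $\alpha$ is attained [Stockbridge (1990b), Section 3]. Second, if $\mu(dx\times du)=\mu_0(dx)\eta(x,du)$ belongs to $\Gamma$, there is a stationary process $X$ with marginal $\mu_0$ such that $(X,\eta(X,\cdot))$ is a relaxed solution [Kurtz and Stockbridge (1998), Theorem 2.2]. Stationary processes will be indexed by $\mathbb R$.

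*Segments.* Let $S$ be a Polish space and fix $\ell>0$. Measurable maps from an interval into $S$ are identified when they agree a.e., and are given the Polish topology of local convergence in measure. Let $\mathscr W$ be the space of such maps on $(-\ell,0)$. The *segment* of a path $x$ at time $t$ is
$$W_t=x(t+\cdot)|_{(-\ell,0)}\in\mathscr W .$$
It is jointly continuous in $(t,x)$. We write $\theta_tx=x(t+\cdot)$.

Embed $S$ in the Hilbert cube and take limits of averages over $(-1/k,0)$. This gives a Borel map $e:\mathscr W\to S$ such that $e(W_t)=x(t)$ for a.e. $t$, for every path $x$. The path of a stationary measurable process has a shift-invariant law, and $X(t)=e(W_t)$ a.s. for each $t$. Conversely, this formula defines a stationary progressive process under any shift-invariant law. For bounded Borel $H$ on path space, $t\mapsto H\circ\theta_t$ is then continuous in $L^1$, as one sees by approximating $H$ with continuous functions.

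2.2 DEFINITION. A stationary measurable process $X$ is *Markov of order $\ell$* if $(W_t)$ is a Markov process, that is, if the past and the future at time $t$ are conditionally independent given $W_t$.

By stationarity, $(W_t)$ is then time-homogeneous.

2.3 THEOREM. *Let $(X,\Lambda)$ be a stationary measurable process in a product $S\times S'$ of Polish spaces. Let $\ell>0$, let $(W_t)$ be the segment process of $X$, and let $m$ be the law of $W_0$. There is a stationary measurable process $\tilde X$ in $S$, with segment process $(\tilde W_t)$, such that:*

(a) *$\tilde W_0$ has law $m$.*

(b) *$\tilde X$ is Markov of order $\ell$.*

(c) *Let $f,g,\gamma$ be any bounded Borel functions such that*
$$f(W_t)-\int_0^t\gamma(W_s,\Lambda_s)\,ds\tag{2.1}$$
*is a martingale for the filtration of $(X,\Lambda)$ and $g(W_0)=\mathbb E[\gamma(W_0,\Lambda_0)\mid W_0]$. Then $f(\tilde W_t)-\int_0^tg(\tilde W_s)\,ds$ is a martingale for the filtration of $\tilde X$.*

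If $X$ has continuous or càdlàg paths, so does a modification of $\tilde X$. This follows by applying (a) at rational times.

2.4 THEOREM. *Assume* (i) *and* (ii). *Let $\ell>0$ and let $\mu(dx\times du)=\mu_0(dx)\eta(x,du)$ belong to $\Gamma$.*

(a) *There is a stationary process $X$, Markov of order $\ell$ and with marginal $\mu_0$, such that $(X,\eta(X,\cdot))$ is a relaxed solution.*

(b) *If $\mu$ is an extreme point of $\Gamma$, then $X$ can also be taken ergodic.*

(c) *If* (iii) *holds, then for a suitable $\mu$ the solution in* (b) *is optimal, and its pathwise average cost converges to $\alpha$ a.s.*

*Systems with delay.* Let $S$ and $U$ be Polish. Suppose we are given bounded Borel functions $f_j$ on $\mathscr W$ and $A_j$ on $\mathscr W\times U$, $j\ge1$, and a Borel cost $c$ on $\mathscr W\times U$ that is bounded below. A *stationary solution* is a stationary measurable $S\times\mathscr P(U)$-valued process $(X,\Lambda)$ such that each
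$$f_j(W_t)-\int_0^t\!\int_U A_j(W_s,u)\Lambda_s(du)\,ds$$
is a martingale for the filtration of $(X,\Lambda)$. Its cost is $\mathbb E\int c(W_0,u)\Lambda_0(du)$. This covers the equation
$$dX(t)=b(W_t,u(t))\,dt+\sigma(W_t,u(t))\,dB(t)$$
in $\mathbb R^d$ with bounded Borel coefficients, however degenerate $\sigma$ may be.

2.5 THEOREM. *Given a stationary solution of the system with delay, there are a kernel $\eta$ from $\mathscr W$ to $U$ and an ergodic stationary solution $(\tilde X,\eta(\tilde W,\cdot))$, of no greater cost, such that $(\tilde W_t)$ is a time-homogeneous Markov process.*

EXAMPLE. Parts (a) and (b) of Theorem 2.3 neither determine $\tilde X$ nor imply (c). Let $\ell=1$. Let the variables $\varepsilon_k$ be independent and uniform on $[-1,1]$, let $\vartheta$ be independent of them and uniform on $[0,1)$, and put $X(t)=\varepsilon_{\lfloor t+\vartheta\rfloor}$. Define $X'$ in the same way from the periodic sequence $\dots,\varepsilon_0,\varepsilon_1,\varepsilon_0,\varepsilon_1,\dots$. A segment shows the phase and two consecutive symbols, so both processes are Markov of order $1$ and they have the same segment law. With $\{\cdot\}$ denoting the fractional part,
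$$(1-\{t+\vartheta\})X(t)+\int_0^tX(s)\,ds$$
is a martingale. The corresponding process for $X'$ is not.

**3. Marking times.** We cut a path so that the time since the last cut can be read from the current segment, unless that segment is constant. The cuts come from level crossings of smoothed coordinates, as in Ambrose (1941). They are thinned by a local-minimum rule similar to that of Schleimer, Wilkerson and Aiken (2003).

Fix a path $x$ on $\mathbb R$ and put $r=\ell/6$. "Constant" means a.e. constant. Define
$$\rho(t)=\sup\{s\ge0: x\text{ is constant on }(t-s,t)\},\qquad R=\{t:\rho(t)\ge r\}.$$
The set $R$ is closed. If $t,t'\in R$ and $0<t'-t<r$, then $[t,t']\subset R$. Hence distinct components of $R$ are at least $r$ apart. On a component with left endpoint $t_0$ we have $\rho(t)=r+t-t_0$.

Let $\phi$ range over a countable family of bounded continuous functions separating the points of $S$. Let $\psi$ range over a countable $C^1$-dense subset of $C_c^\infty(-r,0)$. Put
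$$p(t)=\int\phi(x(t+s))\psi(s)\,ds .$$
Enumerate by $j=1,2,\dots$ the quadruples $(\phi,\psi,q,i)$ with $q$ rational and $i\ge1$ an integer, and set
$$D_j=\{t:p(t)=q,\ |p'(t)|\ge1/i\}.$$
Since $|p''|\le\|\phi\|_\infty\|\psi''\|_1$, Rolle's theorem shows that the points of $D_j$ are separated by a positive distance that does not depend on $x$. If $t\notin R$, then $p'(t)\ne0$ for some $(\phi,\psi)$, so every neighborhood of $t$ meets some $D_j$.

Put $k(t)=0$ on $R$, and $k(t)=\min\{j:t\in D_j\}\le\infty$ off $R$. Then $k(t)$ depends only on $x$ in $(t-r,t)$, and $k$ is finite somewhere in every open interval. Let $V$ be the set of $s\notin R$ such that $k(s)\le k$ throughout $(s-r,s)$ or throughout $(s,s+r)$. Whether $t$ belongs to $V+r$ depends only on $x$ in $(t-3r,t)$.

The *marking times* are the points of
$$N=\partial R\ \cup\ \{\rho=\ell\}\ \cup\ \big((V+r)\setminus R\big).$$

3.1 LEMMA. *For every path, $\partial R\cup(V+r)$ and $N$ are locally finite. Every open interval of length $3r$ that is disjoint from $R$ meets $N$.*

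PROOF. Given $s_0$, choose $s_-\in(s_0-r,s_0)$ and $s_+\in(s_0,s_0+r)$ at which $k$ is finite. Any $s\in V$ close enough to $s_0$ satisfies $1\le k(s)\le k(s_-)\vee k(s_+)$. Such points lie in finitely many $D_j$, so $V$ is locally finite. Each component of $R$ contains at most two points of $\partial R$ and at most one point of $\{\rho=\ell\}$. This proves the first assertion.

Suppose $(t,t+3r)$ is disjoint from $R$, and let $s$ minimize $k$ over $(t,t+2r)$. This interval contains $(s-r,s)$ or $(s,s+r)$. Hence $s\in V$ and $s+r\in N$. □

In particular, $N$ is empty only if $x$ is constant. The *gap* after $\tau\in N$ is the open interval from $\tau$ to the next marking time, or to $\infty$. Since $\partial R\subset N$, a gap is either contained in $R$ or disjoint from it. We give $\tau$ a *label* as follows.

- Label $*$: the gap lies in $R$ and $\rho(\tau)=\ell$.
- Label $-1$: the gap lies in $R$ and $\rho(\tau)=r$.
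- Label $0$: the gap is disjoint from $R$ and $\tau\in R$.
- Label $k(\tau-r)\ge1$: $\tau\notin R$.

These cases are exhaustive. A gap of label $*$ can end only at a time of label $0$. The construction commutes with shifts. It is Borel in $(t,x)$, because $R$ and the $D_j$ are given by closed conditions and all quantifiers range over intervals or countable sets.

3.2 LEMMA. (a) *Marking times with the same label are separated by a positive distance depending only on the label.*

(b) *The marking times before $t$ and their labels are determined by $x$ on $(-\infty,t)$.*

(c) *On a gap of label $*$, the segment $W_t$ is a constant path that does not depend on $t$.*

(d) *Every other gap has length at most $5r$. On such a gap $W_t$ is nonconstant, and the label and the age $t-\tau$ are Borel functions of $W_t$.*

PROOF. Each component of $R$ contains at most one time with each of the labels $*,-1,0$, and times of label $j\ge1$ lie in $D_j+r$. This gives (a). Parts (b) and (c) follow from the definitions.

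On a gap of label $-1$ we have $r<\rho(t)<\ell$, and the age is $\rho(t)-r$. On the remaining gaps $\rho(t)<r$, and the length is at most $3r$ by Lemma 3.1. There $\tau$ is the largest point of $R\cup(V+r)$ in $(t-3r,t)$. This point and its label are determined by $x$ on $(t-6r,t)$, that is, by $W_t$. □

**4. A Markov law between marking times.** Let $\mathscr Y$ be a Polish space and fix $o\in S$. A *piece* is a quadruple $\omega=(y,\zeta,x,y')$, where $y,y'\in\mathscr Y$, $\zeta\in[0,\ell]$, and $x$ is a path on $(-\ell,\ell)$ equal to $o$ on $(\zeta,\ell)$. The pieces form a Polish space $\Omega$. Put $Z_0=(W_0,y)$ and, for $0<a\le\ell$,
$$Z_a=\begin{cases}W_a,&a<\zeta,\\(\zeta,W_\zeta,y'),&a\ge\zeta,\end{cases}$$
with values in a disjoint union. Because the segments overlap,
$$Z_s\text{ is a Borel function of }(Z_a,Z_b)\text{ whenever }0\le a\le s\le b\le\ell.\tag{4.1}$$
Moreover, concatenation recovers $\omega$ as a continuous function of $(Z_0,Z_\ell)$.

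A law on $\Omega$ is *Markov at $a$* if $Z_0$ and $Z_\ell$ are conditionally independent given $Z_a$. By (4.1), $(Z_s)_{s\le a}$ and $(Z_s)_{s\ge a}$ are then conditionally independent given $Z_a$.

Fix $Q\in\mathscr P(\Omega)$ and a Borel set $I\subset(0,\ell)$ of full Lebesgue measure such that $Q\{\zeta=a\}=0$ for $a\in I$. Put $J=I\cup\{0,\ell\}$. Let $\mathscr M$ be the set of laws under which $Z_a$ has the same distribution as under $Q$, for every $a\in J$.

For $P,P'\in\mathscr M$ and $t\in I$, define the *splice* $P\circ_tP'$ as follows. Draw $\omega$ from $P$ and $\omega'$ from $P'$, with a common value of $Z_t$ and conditionally independent given that value. If $\zeta(\omega)\le t$, keep $\omega$. Otherwise follow $\omega$ up to time $t$ and $\omega'$ afterward. The resulting piece has $Z_a=Z_a(\omega)$ for $a\le t$ and $Z_a=Z_a(\omega')$ for $a\ge t$. Hence $P\circ_tP'\in\mathscr M$.

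For $T=\{t_1<\dots<t_k\}\subset I$, put
$$P_T=P\circ_{t_1}(P\circ_{t_2}\cdots(P\circ_{t_k}P)).$$
This law is Markov at each $t_i$ and agrees with $P$ between consecutive points of $T\cup\{0,\ell\}$. A subset of $\mathscr M$ is *stable* if it is closed under all splices.

4.1 LEMMA. *The set $\mathscr M$ is weakly compact. For $a,b\in J$ and bounded Borel $\varphi,\chi$, the map $P\mapsto\mathbb E_P[\varphi(Z_a)\chi(Z_b)]$ is continuous on $\mathscr M$. Each splice is separately continuous.*

PROOF. The laws of $Z_0$ and $Z_\ell$ are fixed, so $\mathscr M$ is tight. These two maps are continuous, so every limit of elements of $\mathscr M$ gives $\zeta$ the same law as $Q$ does. For $a\in I$, the map $Z_a$ is continuous off the null set $\{\zeta=a\}$. Hence $\mathscr M$ is closed, and the second assertion holds for continuous $\varphi,\chi$. It extends to Borel functions by approximation in $L^2$ of the fixed marginals.

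The functionals $\mathbb E_P[\varphi(Z_0)\chi(Z_\ell)]$ separate the points of the compact set $\mathscr M$, so they generate its topology. With $\chi'(Z_t)=\mathbb E_{P'}[\chi(Z_\ell)\mid Z_t]$,
$$\mathbb E_{P\circ_tP'}[\varphi(Z_0)\chi(Z_\ell)]=\mathbb E_P[\varphi(Z_0)\chi'(Z_t)],$$
which is continuous in $P$. Continuity in $P'$ is symmetric. □

A *test* is a pair $(b,\chi)$ with $b\in J\setminus\{0\}$ and $\chi$ bounded and Borel. Its *defect* under $P$ is
$$d(P;b,\chi)=\int_0^b\Big(\big\|\mathbb E_P[\chi(Z_b)\mid Z_0,Z_a]\big\|_2^2-\big\|\mathbb E_P[\chi(Z_b)\mid Z_a]\big\|_2^2\Big)\,da .$$
The integrand is nonnegative. Theorem A.1 gives its measurability, and that of the functions in the next proof.

4.2 LEMMA. (a) *Given $P\in\mathscr M$, $\epsilon>0$ and finitely many tests, there is a finite $T\subset I$ such that each of these tests has defect less than $\epsilon$ under $P_T$.*

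(b) *If $b\le t$, then $d(P\circ_tP';b,\chi)=d(P;b,\chi)$. If $b>t$ and $\chi'(Z_t)=\mathbb E_{P'}[\chi(Z_b)\mid Z_t]$, then*
$$d(P\circ_tP';b,\chi)\le d(P;t,\chi')+d(P';b,\chi).$$

PROOF. (a) Let $a_0,\dots,a_k$ be independent and uniform on $I$, and put $T=\{a_1,\dots,a_k\}$. Fix a test $(b,\chi)$. For $a_i<b$, let $a_i^+$ be the next point of $\{a_0,\dots,a_k,b\}$. Working backward from $\chi_b=\chi$, define
$$\chi_{a_i}(Z_{a_i})=\mathbb E_P[\chi_{a_i^+}(Z_{a_i^+})\mid Z_{a_i}],\qquad \delta_i=\|\chi_{a_i^+}\|_2^2-\|\chi_{a_i}\|_2^2 .$$
Put $\delta_i=0$ if $a_i\ge b$. The $\delta_i$ are nonnegative and exchangeable, and their sum telescopes to at most $\|\chi\|_\infty^2$. Thus $\delta_0$ has mean at most $\|\chi\|_\infty^2/(k+1)$.

Let $a_0<b$. Under $P_T$, the conditional expectation of $\chi(Z_b)$ given $(Z_s)_{s\le a_0^+}$ is $\chi_{a_0^+}(Z_{a_0^+})$. The pair $(Z_{a_0},Z_{a_0^+})$ has the same law as under $P$, so the conditional expectation of $\chi(Z_b)$ given $Z_{a_0}$ is $\chi_{a_0}(Z_{a_0})$. Hence the integrand of $d(P_T;b,\chi)$ at $a_0$ is at most $\delta_0$. The defect is therefore bounded by a function of $T$ with mean at most $\ell\|\chi\|_\infty^2/(k+1)$. Sum over the given tests and take $k$ large.

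(b) The first assertion is immediate. Let $b>t$. For $a<t$, conditioning first on $(Z_s)_{s\le t}$ shows that the integrand is that of $d(P;t,\chi')$. For $t<a<b$, the conditional expectation of $\chi(Z_b)$ given $(Z_0,Z_a)$ under the splice is $\mathbb E_{P'}[\chi(Z_b)\mid Z_t,Z_a]$. By (4.1), its norm is at most that of $\mathbb E_{P'}[\chi(Z_b)\mid Z_0,Z_a]$. The conditional expectation given $Z_a$ alone is the same as under $P'$. □

Limit points of the laws $P_T$ need not have small defects, since we do not have joint continuity of the splice. We avoid this difficulty by combining the minimal-set argument of Ellis (1958) with points of continuity, in the spirit of Namioka (1974).

4.3 PROPOSITION. *Every nonempty closed stable subset of $\mathscr M$ contains a law that is Markov at a.e. $a\in(0,\ell)$.*

PROOF. By compactness and Zorn's lemma, the given set contains a minimal nonempty closed stable set $K$. For $\epsilon>0$ and a finite list of tests, consider the closure of the set of $P\in K$ under which these tests have defect less than $\epsilon$. By Lemma 4.2(a), these closures have the finite intersection property. Their intersection $K'$ is therefore nonempty and closed.

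We show that $K'$ is stable. Let $P,P'\in K'$ and $t\in I$. Fix an open neighborhood $O$ of $P\circ_tP'$, a finite list of tests and $\epsilon>0$.

By separate continuity, there is $P_1'\in K$ such that $P\circ_tP_1'\in O$ and the listed defects under $P_1'$ are less than $\epsilon/2$. For each listed test $(b,\chi)$ with $b>t$, add to the list the test $(t,\chi')$ of Lemma 4.2(b), computed from $P_1'$. By separate continuity again, there is $P_1\in K$ such that $P_1\circ_tP_1'\in O$ and all defects on the enlarged list are less than $\epsilon/2$ under $P_1$. By Lemma 4.2(b), the original tests have defect less than $\epsilon$ under $P_1\circ_tP_1'\in K$. Thus $P\circ_tP'\in K'$, and minimality gives $K'=K$.

Choose bounded continuous functions $\chi_j$, $j\ge1$, that determine probability measures on the state space of $Z_\ell$. Write $d(P;\ell,\chi_j)=\Psi_j^+(P)-\Psi_j(P)$, the two terms being the integrals of the two squared norms. For $a\in I$,
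$$\big\|\mathbb E_P[\chi_j(Z_\ell)\mid Z_0,Z_a]\big\|_2^2=\sup_H\mathbb E_P\big[2\chi_j(Z_\ell)H(Z_0,Z_a)-H(Z_0,Z_a)^2\big],$$
where $H$ ranges over bounded continuous functions. This expression is lower semicontinuous on $\mathscr M$, and by Fatou's lemma so is $\Psi_j^+$. The same argument applies to $\Psi_j$.

By Theorem A.2, the restrictions of the $\Psi_j$ to $K$ have a common point of continuity $P$. Fix $j$. Since $K=K'$, there are $P_k\to P$ in $K$ with $d(P_k;\ell,\chi_j)\to0$. Therefore
$$\Psi_j^+(P)\le\liminf_k\Psi_j^+(P_k)=\lim_k\Psi_j(P_k)=\Psi_j(P).$$
Hence $d(P;\ell,\chi_j)=0$ for every $j$, and $P$ is Markov at a.e. $a$. □

**5. Construction of the stationary process.**

PROOF OF THEOREM 2.3. Realize $(X,\Lambda)$ on its path space, with the completed right-continuous filtration. Among the pairs $(f,\gamma)$ for which (2.1) is a martingale, choose a sequence $(f_i,\gamma_i)$ that is dense for the norm $\mathbb E|f(W_0)|+\mathbb E|\gamma(W_0,\Lambda_0)|$. Let $g_i$ correspond to $\gamma_i$, with $\|g_i\|_\infty\le\|\gamma_i\|_\infty$. Once (a) is known, it suffices to prove (c) for these pairs.

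The martingales (2.1) are continuous in $L^1$, so $f_i(W_t)$ has a càdlàg modification $Y_i(t)$. By Fubini's theorem, $Y_i(t)=\lim_{\epsilon\downarrow0}\epsilon^{-1}\int_t^{t+\epsilon}f_i(W_s)\,ds$, so $Y_i$ commutes with shifts. To each marking time $\tau$ of $X$ attach the mark
$$y(\tau)=\big(\text{label of }\tau,\ (Y_i(\tau))_{i\ge1}\big),$$
which takes values in a Polish space $\mathscr Y$.

*Step 1. The Palm measure.* By stationarity, a.s. $0\notin N$, and $N$ is either empty or unbounded in both directions. Let $\Pi$ be the Palm measure of $N$ (Theorem A.3), and let $\Pi^n$ be its restriction to the event that time $0$ has label $n$. Each $\Pi^n$ is finite by Lemma 3.2(a).

Under $\Pi$, let $\zeta$ be the first positive marking time. Put $y=y(0)$ and $y'=y(\zeta)$, with coordinates $y_i=Y_i(0)$ and $y_i'=Y_i(\zeta)$, and put
$$\xi=(W_0,y),\qquad\xi'=(W_\zeta,y').$$
If $\tau$ is the last marking time before $0$, Theorem A.3 gives, for $H\ge0$,
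$$\mathbb E\big[H(\theta_\tau(X,\Lambda),-\tau);\,N\ne\varnothing\big]=\int\!\!\int_0^\zeta H(\cdot,a)\,da\,d\Pi.\tag{5.1}$$
In particular, $\int\zeta\,d\Pi\le1$. Applying Theorem A.3 to $\varphi(\xi')1\{0<t+\zeta\le1\}$ shows that $\xi$ and $\xi'$ have the same image measure $\pi$ under $\Pi$. It is $\sigma$-finite because $\xi$ contains the label.

Under each $\Pi^n$,
$$Y_i(a\wedge\zeta)-\int_0^{a\wedge\zeta}\gamma_i(W_s,\Lambda_s)\,ds,\qquad 0\le a\le\infty,\tag{5.2}$$
is a martingale for the filtration generated by the path and the marks up to time $a\wedge\zeta$. Indeed, by Lemma 3.2(a) and (b), the times of label $n$ in $(0,1]$ are boundedly many stopping times. Optional stopping at each of them proves the claim for finite $a$. Dominated convergence extends it to $a=\infty$.

*Step 2. Pieces of label $n\ne*$.* Discard labels with $\Pi^n=0$, and normalize $\Pi^n$ to a probability for this step. Since $0<\zeta\le5r$, it induces a law $Q$ on the space $\Omega$ of Section 4. Put
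$$\beta_i(a)=\big(\gamma_i(W_a,\Lambda_a)-g_i(W_a)\big)1\{a<\zeta\}.$$
Choose a Borel set $I\subset(0,\ell)$ of full measure such that, for $a\in I$ and all $i$,
$$\Pi^n\{\zeta=a\}=0,\qquad Y_i(a)=f_i(W_a)\ \ \Pi^n\text{-a.s.},\qquad\mathbb E_{\Pi^n}[\beta_i(a)\mid Z_a]=0 .$$
The first two conditions clearly hold for a.e. $a$. For the third, recall from Lemma 3.2(d) that label and age are functions of the segment. Formula (5.1) and the definition of $g_i$ then give $\iint\varphi(a,W_a)\beta_i(a)\,da\,d\Pi^n=0$ for all bounded Borel $\varphi$, which proves the third condition for a.e. $a$.

Define $\Phi_i(Z_0)=y_i$. For $a>0$, define $\Phi_i(Z_a)=f_i(W_a)$ if $a<\zeta$ and $\Phi_i(Z_a)=y_i'$ if $a\ge\zeta$. Put
$$\Delta_i(a,b)=\Phi_i(Z_b)-\Phi_i(Z_a)-\int_a^bg_i(W_s)1\{s<\zeta\}\,ds .$$
Let $\mathscr K$ be the set of $P\in\mathscr M$ such that
$$\mathbb E_P[\Delta_i(a,b)\mid Z_a]=0\quad\text{for all }i\text{ and all }a<b\text{ in }J.\tag{5.3}$$
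By Lemma 4.1 and dominated convergence, $P\mapsto\mathbb E_P[\varphi(Z_a)\Delta_i(a,b)]$ is continuous for bounded Borel $\varphi$. Hence $\mathscr K$ is closed. It is stable because $\Delta_i(a,b)=\Delta_i(a,t)+\Delta_i(t,b)$ for $a<t<b$.

To see that $\mathscr K$ is nonempty, we splice along a fine grid, as in Brunick and Shreve (2013). By (5.2),
$$\mathbb E_Q[\Delta_i(a,b)\mid Z_a]=\mathbb E_{\Pi^n}\Big[\int_a^b\beta_i(s)\,ds\Bigm|Z_a\Big].$$
When $a\in I$, we may replace $\beta_i(s)$ here by $\beta_i(s)-\beta_i(a)$. Let $T=(\vartheta+\epsilon\mathbb Z)\cap(0,\ell)$, which is contained in $I$ for a.e. $\vartheta\in(0,\epsilon)$. Split $\Delta_i(a,b)$ at the points of $T$ and use the Markov property of $Q_T$ at those points. This gives
$$\big\|\mathbb E_{Q_T}[\Delta_i(a,b)\mid Z_a]\big\|_1\le2\epsilon\|\gamma_i\|_\infty+\sum_{t\in T}\int_t^{t+\epsilon}\|\beta_i(s)-\beta_i(t)\|_1\,ds .$$
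The average of the sum over $\vartheta$ is
$$\epsilon^{-1}\int_0^\epsilon\!\int_0^\ell\|\beta_i(t+s)-\beta_i(t)\|_1\,dt\,ds,$$
which tends to $0$ with $\epsilon$ by the $L^1$-continuity of translations. We can therefore choose a sequence of grids along which the bound tends to $0$ for every $i$. Any limit point of the corresponding $Q_T$ lies in $\mathscr K$.

Proposition 4.3 now gives a law in $\mathscr K$ that is Markov at a.e. $a$. Multiply it by the original mass of $\Pi^n$ and call the result $\tilde Q^n$.

*Step 3. Pieces of label $*$.* Under $\Pi^*$, the segment stays equal to a constant path $w$ until time $\zeta$. Thus $y_i=f_i(w)$, and $w$ determines $\xi$. Let $\pi_*$ be the image of $\Pi^*$ under $w$, and put $\kappa_i(w)=\mathbb E_{\Pi^*}[y_i'-y_i\mid w]$. Let $m_0$ be the restriction of $m$ to constant paths, and write its Lebesgue decomposition as
$$m_0=h\,\pi_*+m_s,\qquad m_s\perp\pi_* .$$
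By (5.1), $h\ge\mathbb E_{\Pi^*}[\zeta\mid w]>0$ $\pi_*$-a.e.

Let $\varphi$ be bounded and vanish on nonconstant segments. The event $\{N=\varnothing\}$ agrees a.s. with the event that $X$ is constant on $(-\infty,0)$. On it, the increments of (2.1) reduce to the integral term. The martingale property and stationarity therefore give $\mathbb E[\varphi(W_0)\gamma_i(W_0,\Lambda_0);N=\varnothing]=0$. Using (5.1) and (5.2), we obtain
$$\int\varphi g_i\,dm_0=\int\varphi(w)\int_0^\zeta\gamma_i(W_a,\Lambda_a)\,da\,d\Pi^*=\int\varphi\kappa_i\,d\pi_* .$$
Consequently,
$$g_ih=\kappa_i\quad\pi_*\text{-a.e.},\qquad g_i=0\quad m_s\text{-a.e.}\tag{5.4}$$

Define a measure $\tilde Q^*$ on constant pieces of arbitrary length as follows. The pair $(\xi,\xi')$ is distributed as under $\Pi^*$. Given this pair, $\zeta$ is exponential with mean $h(w)$.

*Step 4. Joining the pieces.* Let $\tilde Q=\sum_n\tilde Q^n$, the sum being over all labels. Both $\xi$ and $\xi'$ have image $\pi$ under $\tilde Q$. Let $q^+(\xi,\cdot)$ and $q^-(\xi',\cdot)$ be the two corresponding disintegrations.

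Define a $\sigma$-finite measure $\mathbf Q$ on sequences $(\omega_k)_{k\in\mathbb Z}$. The piece $\omega_0$ is distributed according to $\tilde Q$. Then, successively and independently in the two directions, $\omega_{k+1}$ is drawn from $q^+(\xi'(\omega_k),\cdot)$ for $k\ge0$, and $\omega_{k-1}$ is drawn from $q^-(\xi(\omega_k),\cdot)$ for $k\le0$. Both $(\omega_{-1},\omega_0)$ and $(\omega_0,\omega_1)$ are distributed as $\int q^-(\xi,\cdot)\otimes q^+(\xi,\cdot)\,\pi(d\xi)$, and the remaining terms are added by the same kernels. Hence $\mathbf Q$ is shift-invariant.

Put $\tau_0=0$ and $\tau_{k+1}-\tau_k=\zeta(\omega_k)>0$. The last segment of each piece is the first segment of the next, so the pieces fit together into one path $\tilde x$. Extend it by $o$ wherever it is undefined.

We claim that $\tau_k\to\pm\infty$ as $k\to\pm\infty$, $\mathbf Q$-a.e. For each label $n\ne*$, the laws of $Z_0$ and $Z_\ell$ have been preserved. Hence the following properties, which depend only on one of these variables, hold for $\tilde x$.

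- If $\omega_k$ has label at least $1$, then $\tau_k\in V+r$.
- If it has label $-1$, then $\rho(\tau_k)=r$.
- If it has label $0$, then $\tau_k\in R$ and $(\tau_k,\tau_{k+1})$ is disjoint from $R$.

In each case $\tau_k$ lies in the set $\partial R\cup(V+r)$ associated with $\tilde x$, which is locally finite by Lemma 3.1. A piece of label $*$ is followed by one of label $0$. The claim follows.

Now take the path $\theta_a\tilde x$ under the measure $1\{0\le a<\zeta(\omega_0)\}\,\mathbf Q(d\omega)\,da$, and add paths that are constant forever, distributed according to $m_s$. The resulting measure is shift-invariant by Theorem A.4.

For $n\ne*$, the joint distribution of the label, the age $a$ and the current segment is the same as in (5.1). These labels therefore contribute $m-m_0$ to the distribution of the segment. Label $*$ contributes $h\pi_*$, and the constant paths contribute $m_s$. We have thus constructed the law of a stationary process $\tilde X$ satisfying (a).

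*Step 5. The Markov property.* Let $\mathscr H_t$ be generated by the path, the joining times and their marks up to time $t$. We consider the conditional law of the future given $\mathscr H_0$.

Suppose the current piece has label $n\ne*$ and age $a$. For a.e. $a$, the measure $\tilde Q^n$ is Markov at $a$, and later pieces depend on the current one only through $\xi'$. The conditional law therefore depends only on $(n,a,\tilde W_0)$. This triple is distributed as for $X$, so $(n,a)$ is a.s. a function of $\tilde W_0$, by Lemma 3.2(d).

If the current piece has label $*$, its remaining length is exponential with mean $h(\tilde W_0)$, and $\xi'$ is drawn from a law depending only on $\tilde W_0$. On the paths that are constant forever, $\tilde W_0$ determines the future.

Finally, $\tilde W_0$ a.s. determines which of these three cases occurs. It is nonconstant exactly in the first, and $m_s\perp\pi_*$. This proves the Markov property at time $0$, and stationarity gives (b).

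*Step 6. The martingale property.* Fix $i$ and put $M(t)=f_i(\tilde W_t)-\int_0^tg_i(\tilde W_s)\,ds$. On the paths that are constant forever, $M$ is constant by (5.4). On the other paths, let $\sigma_k=\tau_k-a$ be the joining times and put
$$\hat M_k=y_i(\omega_k)-\int_0^{\sigma_k}g_i(\tilde W_s)\,ds\quad(k\ge1),\qquad K(t)=\min\{k:\sigma_k>t\}.$$

We have $\mathbb E[\hat M_1\mid\mathscr H_0]=M(0)$. For a current label $n\ne*$, this is (5.3) with $b=\ell$, combined with the Markov property at $a$. For label $*$ it is (5.4). By stationarity,
$$\mathbb E[\hat M_{K(t)}\mid\mathscr H_t]=M(t),\qquad t\ge0.\tag{5.5}$$

By (5.3) for the pair $(0,\ell)$ and by (5.4), the increment $\hat M_{k+1}-\hat M_k$ has conditional mean zero given $a$ and $(\omega_j)_{j<k}$. These variables determine the event $\{K(t)>k\}$. Furthermore,
$$|\hat M_{k\wedge K(t)}|\le\|f_i\|_\infty+t\|g_i\|_\infty+\int_t^{\sigma_{K(t)}}|g_i(\tilde W_s)|\,ds .$$
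The last integral has mean at most $\ell\|g_i\|_\infty+2\|f_i\|_\infty$, because $|g_i|h=|\kappa_i|\le2\|f_i\|_\infty$. Optional stopping and dominated convergence give $\mathbb E[\hat M_{K(t)}\mid\mathscr H_0]=M(0)$. Together with (5.5), this yields $\mathbb E[M(t)\mid\mathscr H_0]=M(0)$. Stationarity completes the proof of (c). □

**6. Optimal ergodic solutions.** It remains to pass to an ergodic component.

6.1 LEMMA. *Let $X$ be stationary and Markov of order $\ell$. Suppose $f_j(W_t)-\int_0^tg_j(W_s)\,ds$ is a martingale for countably many pairs of bounded Borel functions. Then almost every ergodic component of $X$ has the same properties.*

PROOF. An invariant event $B$ agrees a.s. with an event determined by the path before time $0$. To see this, approximate $B$ by an event depending on a bounded time interval and shift that event.

Let $H$ be a bounded function of $(W_t)_{t\ge0}$, and let $\varphi_H(W_0)$ be its conditional expectation given the past. For every bounded function $G$ of the past and every invariant $B$,
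$$\mathbb E\big[(H-\varphi_H(W_0))\,G\,1_B\big]=0 .$$
Hence $(H-\varphi_H(W_0))G$ has mean zero under almost every ergodic component.

Let $G$ and $H$ run through countable multiplicative generating classes. Include among the $H$ the martingale increments over $[0,t]$ for rational $t$, for which $\varphi_H=0$. Almost every component is then Markov at time $0$ and satisfies these martingale identities. Its stationarity and $L^1$-continuity extend both properties to all times. □

PROOF OF THEOREM 2.4. (a) Put $Lf(x)=\int Af(x,u)\eta(x,du)$. Apply Theorem 2.3 to the stationary process of Kurtz and Stockbridge (1998), with $S'$ a single point. The pairs $(f\circ e,Lf\circ e)$, $f\in\mathscr D(A)$, are among those covered by Theorem 2.3(c). The new process has marginal $\mu_0$ by Theorem 2.3(a).

(b) Let $B$ be an invariant event with probability strictly between $0$ and $1$. Conditioning on $B$ or on its complement gives a stationary solution with the same feedback $\eta$. The two state-control marginals belong to $\Gamma$, and $\mu$ is a proper convex combination of them. Since $\mu$ is extreme, both equal $\mu$. Thus $X(0)$ is independent of the invariant $\sigma$-field, and almost every ergodic component has marginal $\mu_0$.

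Apply Lemma 6.1 to a countable set of pairs $(f,Lf)$ that is dense, in $L^1(\mu_0)\times L^1(\mu_0)$, in the graph of $L$. For a component with marginal $\mu_0$, the martingale property then extends to all of $\mathscr D(A)$.

(c) The minimizers of $\int c\,d\mu$ form a nonempty face of $\Gamma$. By (iii), this face is tight and closed. The Krein–Milman theorem gives an extreme point $\mu$ of the face, which is then extreme in $\Gamma$. The solution from (b) has cost $\int c\,d\mu=\alpha$ and is therefore optimal. The ergodic theorem gives the pathwise convergence. □

PROOF OF THEOREM 2.5. Let $\eta(W_0,\cdot)=\mathbb E[\Lambda_0\mid W_0]$. Apply Theorem 2.3 with $S'=\mathscr P(U)$ and $\gamma_j(w,\lambda)=\int A_j(w,u)\lambda(du)$, so that $g_j(w)=\int A_j(w,u)\eta(w,du)$. We obtain a stationary solution with feedback $\eta$, a Markov segment process and the same cost.

This cost is the average of the costs of the ergodic components, so a set of components of positive measure has no greater cost. By Lemma 6.1, one of these is a solution with a Markov segment process. □

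6.2 REMARK. Let $\nu\ll\mu_0$, and weight the optimal process of Theorem 2.4(c) by $(d\nu/d\mu_0)(X(0))$, as in Section 5 of Stockbridge (1990b). The weight is a function of $W_0$. For $t\ge0$ we therefore obtain a solution with initial distribution $\nu$ whose segment process is Markov with the same transition operators. Its pathwise average cost is still $\alpha$ a.s.

6.3 REMARK. The proof needs $\ell>0$, since Lemma 3.2(d) reads a clock from the segment. A single state need not carry such a clock, and a weak limit as $\ell\downarrow0$ may lose the Markov property.

## APPENDIX

We collect the standard results used above.

A.1 THEOREM [see Kallenberg (2017), Chapter 1]. *Let $P$ be a probability measure on a Polish space, and let $(a,\omega)\mapsto Z_a(\omega)$ be Borel, with $a$ real and values in a Polish space. There is a kernel, Borel in $(a,z)$, which for each $a$ is a conditional distribution of $\omega$ given $Z_a=z$.*

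A.2 THEOREM (Baire). *The points of continuity of a real lower semicontinuous function on a compact metric space form a dense $G_\delta$.*

A.3 THEOREM [Mecke (1967)]. *Let $(\theta_t)$ be a measurable flow preserving a probability measure, and let $N$ be a locally finite random subset of $\mathbb R$ with $N\circ\theta_t=N-t$. Then $\Pi(B)=\mathbb E\sum_{t\in N\cap(0,1]}1_B\circ\theta_t$ is a $\sigma$-finite measure, and for measurable $H\ge0$,*
$$\mathbb E\sum_{t\in N}H(t,\theta_t)=\int\!\!\int_{\mathbb R}H(t,\cdot)\,dt\,d\Pi .$$

A.4 THEOREM (flow under a function). *Let $\Theta$ be an invertible transformation preserving a $\sigma$-finite measure $\mathbf Q$. Let $\zeta>0$ be a measurable function whose sums along a.e. forward and backward orbit diverge. The flow that increases $a$ at unit speed, with $(\omega,\zeta(\omega))$ identified with $(\Theta\omega,0)$, preserves the measure $1\{0\le a<\zeta(\omega)\}\,\mathbf Q(d\omega)\,da$.*
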